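# A Sharp Lower Bound for Exact Line Search from Uncentered Starts in Kheirfam's Interior-Point Algorithm for Symmetric Cone Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Kheirfam's kernel-based algorithm for monotone symmetric cone linear complementarity problems recenters a point of barrier value $\Psi_0$ in at most $\Psi_0^{1/2+o(1)}$ inner iterations. We study this bound for fixed rank $r$ and fixed parameters, when the start is any strictly feasible pair and $\mu^0=\langle x^0,s^0\rangle/r$. With exact line search, the exponent $1/2$ is best possible for every $r\ge6$. On one fixed problem in eight variables, with a rational update parameter, the worst-case number of iterations is triply exponential in the bit size of the start. In contrast, the exponent is at most $1/3$ on orthants, and the default step needs only $O(\log\Psi_0)$ iterations.

**Keywords** Monotone linear complementarity problem · Symmetric cones · Kernel functions · Exact line search · Lower bounds

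**Mathematics Subject Classification (2020)** 90C51 · 90C33

## 1 Introduction

Let $\mathcal J$ be a Euclidean Jordan algebra of rank $r$ with cone of squares $\mathcal K$. The monotone symmetric cone linear complementarity problem asks for $x,s\in\mathcal K$ with

$$s=Mx+\bar q,\qquad x\circ s=0,\tag{SCLCP}$$

where $\bar q\in\mathcal J$ and the linear map $M$ satisfies $\langle x,Mx\rangle\ge0$ for all $x$.

Peng et al. [11] and Bai et al. [2] improved the complexity of large-update interior-point methods (IPMs) by replacing the logarithmic barrier with a steeper barrier $\Psi$ built from a kernel function. Vieira [14] and Lesaja and Roos [9] carried this theory to symmetric cones. Kheirfam [8] introduced a kernel with a doubly exponential barrier term and obtained the bound $O(\sqrt r\log r\log\frac r\epsilon)$ for SCLCP. The central estimate there, Theorem 29 of [8], says that a point of barrier value $\Psi_0$ is recentered in $K\le\Psi_0^{1/2+o(1)}$ inner iterations. It is proved for a short default step. It also covers exact line search, which decreases $\Psi$ at least as much in each step.

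The algorithm of [8] requires a start with $\Psi\le\tau$, but the numerical example of [8] does not have one. With the usual choice $\mu^0=\langle x^0,s^0\rangle/r$ and the mildest kernel parameters, its start has $\Psi>10^{13}$, whereas $\tau=2$. This raises the question of how good Theorem 29 is for such starts. One would expect it to be very pessimistic. This choice of $\mu^0$ keeps the scaled iterate bounded, so $\Psi_0$ is large only through the barrier term, and that term is easy to reduce at a geometric rate.

We show that for exact line search this expectation is wrong. Fix the rank and all parameters, allow any strictly feasible start, and choose $\mu^0$ as above.

- With exact line search, the worst-case value of $K$ is $\Psi_0^{1/2+o(1)}$ in every rank $r\ge6$ (Theorem 11).
- For one fixed problem in eight variables and a rational update parameter, the worst case of exact line search over starts of bit size at most $L$ is $\exp\exp\exp(\Theta(L))$ (Theorem 12).
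- The default step always gives $K=O(\log\Psi_0)$, and exact line search on an orthant gives $K\le\Psi_0^{1/3+o(1)}$ (Theorem 15).

Thus exact line search can be exponentially slower than the default step, and its worst case over symmetric cones is strictly worse than over orthants. The bounds of [8] for centered starts are not affected.

Earlier lower bounds for IPMs include those of Powell [12] and Bertsimas and Luo [3] for potential reduction, Todd and Ye [13] for long-step methods, and Deza et al. [4] and Allamigeon et al. [1] for path following. They concern linear programs with a growing number of constraints. Hinder and Ye [7] use starts near the boundary to show that constant-step gradient descent on a logarithmic barrier is slow. The last stage of our construction, where the iterates creep along a curved boundary, is in the spirit of Powell's example. The main new ingredient is a sequence of four exact steps that carries a bounded start extremely far along such a boundary.

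Section 2 recalls the algorithm, and Section 3 collects properties of the kernel. Section 4 defines the problems, and Section 5 follows the iterates on them. Section 6 derives the complexity bounds, and Section 7 concludes.

## 2 The Algorithm

We use the standard notions of [5]: eigenvalues $\lambda_i(x)$, the quadratic representation $P(x)$, and the inner product $\langle x,s\rangle=\operatorname{tr}(x\circ s)$ with norm $\|\cdot\|$. For symmetric matrices, $P(X)S=XSX$. The kernel of [8] is

$$\psi(t)=\frac{t^2-1}2+\psi_b(t),\qquad \psi_b(t)=\frac{e^{p(f(t)-1)}-1}{pq},\qquad f(t)=e^{\frac{4q}\pi\cot\frac{\pi t}{1+t}},\tag{1}$$

where $p,q\ge1$. We write $g=-\psi'$.

A pair $(x,s)$ is strictly feasible if $s=Mx+\bar q$ and $x,s\in\operatorname{int}\mathcal K$. Let $w$ be its Nesterov–Todd scaling point [6, 10], so that $P(w)s=x$. For $\mu>0$ put

$$v=\frac{P(w)^{-1/2}x}{\sqrt\mu}=\frac{P(w)^{1/2}s}{\sqrt\mu},\qquad \Psi=\sum_{i=1}^r\psi(\lambda_i(v)),\qquad \delta=\tfrac12\|g(v)\|.$$

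Then $\|v\|^2=\langle x,s\rangle/\mu$. The search direction solves

$$\Delta s=M\Delta x,\qquad d_x+d_s=g(v),\tag{2}$$

where $d_x=P(w)^{-1/2}\Delta x/\sqrt\mu$ and $d_s=P(w)^{1/2}\Delta s/\sqrt\mu$. By monotonicity the solution is unique.

An outer iteration multiplies $\mu$ by $1-\theta$, where $0<\theta<1$. It then performs inner iterations $(x,s):=(x,s)+\alpha(\Delta x,\Delta s)$ until $\Psi\le\tau$, where $\tau\ge1$. Let $\Phi(\alpha)$ be the value of $\Psi$ after a step of size $\alpha$. *Exact line search* takes any minimizer of $\Phi$ over the $\alpha\ge0$ that preserve strict feasibility. Arithmetic is exact.

We allow any strictly feasible start and set

$$\mu^0=\langle x^0,s^0\rangle/r.\tag{3}$$

We denote by $\Psi_0$ the value of $\Psi$ after the first update of $\mu$, and by $K$ the number of inner iterations in the first outer iteration. Our hard starts have $r\mu^0\ge6$, so this outer iteration is executed for every accuracy $\epsilon\le1$. Throughout, $p,q,\theta,\tau,r$ are fixed, and implied constants may depend on them. Put $\Lambda(t)=\log t\,(\log\log t)^2$.

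**Theorem 1** (Eq. (34), Lemma 26, Theorems 27 and 29 in [8]) *The default step size $\tilde\alpha$ satisfies $1/\tilde\alpha=\Theta(\delta\Lambda(\delta))$ as $\delta\to\infty$, and it decreases $\Psi$ by at least $\tilde\alpha\delta^2$. From a strictly feasible pair with $\Psi\le B$, the inner loop ends within $O(\sqrt B\,\Lambda(B))$ iterations as $B\to\infty$.*

The proofs in [8] do not use the centering condition on the start. They use the step size only through the decrease it guarantees, so the last two assertions also hold for exact line search.

## 3 Properties of the Kernel Function

Differentiating (1) gives

$$g(t)=b(t)-t,\qquad b(t):=-\psi_b'(t)=\frac{4f(t)e^{p(f(t)-1)}}{(1+t)^2\sin^2\frac{\pi t}{1+t}}>0.\tag{4}$$

We have $b(1)=1$, and $b$ is decreasing because $\psi''>1$ (Lemma 8 in [8]). Hence $\psi_b$ is convex and decreasing, $g$ is decreasing, $g(t)>-t$ for $t>0$, and $g(t)\le1-t$ for $t\ge1$.

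**Lemma 2** *Let $c=4q/\pi^2$. As $t\downarrow0$,*

$$\log\log g(t)=\frac ct+c+\log p+o(1),\qquad g(t)\sim c^{-1}\psi(t)\Lambda(\psi(t)).\tag{5}$$

*In particular, $\psi(t)=g(t)^{1+o(1)}$ and $1/t=g(t)^{o(1)}$.*

*Proof* Expanding the cotangent gives $\log f(t)=c/t+c+O(t)$. By (1) and (4), $\log\psi(t)\sim pf(t)$ and $g(t)\sim cpf(t)\psi(t)/t^2$. The claims follow. □

From now on $N\to\infty$ is a parameter. We write $A\approx N^\gamma$ if $A=N^{\gamma+o(1)}$, and $A\lesssim N^\gamma$ if $|A|\le N^{\gamma+o(1)}$. For $\gamma>0$ define $t_\gamma\in(0,1)$ by $g(t_\gamma)=N^\gamma$, and put

$$\sigma=(\log\log N)^{-3}.$$

Every fixed negative power of $N$ is $o(\sigma)$.

**Lemma 3** *Fix $\gamma>0$. Then $t_\gamma\to0$ and $\sigma=O(t_\gamma^2)$. For $t=t(N)>0$,*

$$g(t)\approx N^\gamma\iff t^2=t_\gamma^2+o(\sigma).$$

*Proof* By (5), $t_\gamma\sim c/\log\log N$. Either side of the equivalence forces $t\to0$. By (5), the left side then says that $1/t-1/t_\gamma\to0$. This is equivalent to $t^2-t_\gamma^2=o(t_\gamma^3)$. □

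## 4 A Family of Problems of Rank Six

Let $\mathcal J=\mathbb R\times\mathbb R\times\mathbb S^2\times\mathbb S^2$, where $\mathbb S^2$ is the algebra of real symmetric $2\times2$ matrices. It has rank $6$ and dimension $8$. Write $x=(x_1,x_2,X,Y)$, $s=(s_1,s_2,S,T)$ and $E=\begin{pmatrix}0&1\\1&0\end{pmatrix}$. For $\kappa\ge0$, problem $P_\kappa$ is given by

$$s_1=x_1,\quad s_2=x_2-x_1,\quad S=\begin{pmatrix}X_{22}&X_{12}-x_2\\X_{12}-x_2&2-X_{11}\end{pmatrix},\quad T=Y-2\kappa E.\tag{6}$$

The linear part $M$ does not depend on $\kappa$. It is monotone, since

$$\langle x,Mx\rangle=\left(x_1-\tfrac12x_2\right)^2+\tfrac14x_2^2+2\left(X_{12}-\tfrac12x_2\right)^2+\|Y\|^2.$$

In this section and the next, $\mu=1$. Let $\mathcal F$ be the set of strictly feasible pairs with $X_{11}=1$, $X_{12}=x_2/2$ and $Y_{12}=\kappa$. It is relatively open in an affine space of dimension five. On $\mathcal F$ we write $z=x_1$, $u=x_2$, $\Sigma=\operatorname{tr}Y$, and

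$$\nu=\sqrt{u(u-z)},\quad \omega=\sqrt{\det X},\quad \xi=\tfrac12\left(\Sigma-\sqrt{\Sigma^2-4\kappa^2}\right),\quad y_i=Y_{ii}-\xi.\tag{7}$$

Then

$$y_1y_2=\det Y,\qquad \Sigma^2=(y_1+y_2)^2+4\kappa^2,\qquad \xi(y_1+y_2+\xi)=\kappa^2.$$

The five numbers $z,\nu,\omega,y_1,y_2$ are smooth coordinates on $\mathcal F$, and they range over $(0,\infty)^5$. For any quantity $t$, we write $t(\alpha)$ for its value after a step of size $\alpha$.

**Lemma 4** *On $\mathcal F$, the eigenvalues of $v$ are $z,\nu,\omega,\omega,y_1,y_2$. The search direction is the tangent vector to $\mathcal F$ along which each of the five coordinates $t$ has $t'(0)=g(t)/2$. In particular, the iterates stay in $\mathcal F$. Moreover, $\Phi$ is convex.*

*Proof* A tangent vector satisfies $\Delta s=M\Delta x$. By uniqueness, it suffices to check the second equation of (2) in each block.

For the scalar blocks, $v_1=z$ and $v_2=\nu$. The equation reads $s_i\Delta x_i+x_i\Delta s_i=v_ig(v_i)$, that is, $v_i'(0)=g(v_i)/2$.

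In the third block, $XS=\omega^2I$ throughout $\mathcal F$. The scaling point is $X/\omega$, and the block of $v$ is $\omega I$. The equation is equivalent to $\Delta X\,S+X\Delta S=\omega g(\omega)I$. For a tangent vector this says $\omega'(0)=g(\omega)/2$.

In the fourth block, put $V=\operatorname{diag}(y_1,y_2)$ and $H=\exp(\phi E)$, where $(y_1+y_2)\sinh2\phi=2\kappa$. Then $Y=HVH$ and $T=H^{-1}VH^{-1}$. So the scaling point is $H^2$, and the block of $v$ is $V$. Differentiating along a tangent vector gives

$$H^{-1}\Delta Y\,H^{-1}=V'+\phi'(EV+VE),\qquad H\Delta T\,H=V'-\phi'(EV+VE).$$

Hence the equation reads $2V'=g(V)$.

Finally,

$$\Phi(\alpha)=\tfrac12\big(\langle x(\alpha),s(\alpha)\rangle-6\big)+\sum_t\psi_b(t(\alpha)),$$

where $t$ runs over the six eigenvalues. The first term is convex by monotonicity. By (7), each $t(\alpha)$ is concave. Since $\psi_b$ is convex and decreasing, $\Phi$ is convex. □

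We denote components of the search direction by dots, and put

$$G=\omega g(\omega),\qquad U=\dot u/2,\qquad D=g(y_1)+g(y_2),\qquad \chi=\xi/\Sigma.$$

Lemma 4 gives

$$\dot z=\frac{g(z)}2,\qquad \dot u=\frac{u\dot z+\nu g(\nu)}{2u-z},\qquad \nu(\alpha)^2=\nu^2+\alpha\nu g(\nu)-\alpha^2\dot u(\dot z-\dot u).\tag{8}$$

Since $\omega^2=X_{22}-u^2/4$, we also have

$$\omega(\alpha)^2=\omega^2+\alpha G-\alpha^2U^2,\tag{9}$$

$$(2\alpha U^2-G)^2=G^2+4U^2\big(\omega^2-\omega(\alpha)^2\big).\tag{10}$$

In the last block, $\dot\Sigma=(y_1+y_2)D/(2\Sigma)$ and $d\xi/d\Sigma=-\xi/(y_1+y_2)$. Therefore

$$y_i(\alpha)=y_i+\alpha\dot Y_{ii}+\xi-\xi(\alpha),\qquad \dot Y_{ii}=\tfrac12\big(g(y_i)-\chi D\big),\tag{11}$$

$$0\le\xi(\alpha)\le\kappa,\qquad |\xi'(\alpha)|\le\frac{\kappa^2|D|}{2\,(y_1(\alpha)+y_2(\alpha))^2}.\tag{12}$$

Formulas (11) and (12) hold whenever $\Sigma(\alpha)>2\kappa$. In that case $Y(\alpha)$ and $T(\alpha)$ are positive definite exactly when both $y_i(\alpha)$ are positive.

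We split the derivative of $\Phi$ as $\Phi'=W-\Pi$, where

$$W(\alpha)=\frac{g(\omega(\alpha))}{\omega(\alpha)}(2\alpha U^2-G),\qquad \Pi(\alpha)=\sum_{t\in\{z,\nu,y_1,y_2\}}g(t(\alpha))\,t'(\alpha).\tag{13}$$

**Lemma 5** *If $\kappa\le1$, $y_1\ge12$ and $0\le\alpha\le1$, then*

$$\left|y_i'(\alpha)-\tfrac12g(y_i)\right|\le5\kappa^2|D|/y_1^2,\qquad i=1,2.$$

*Proof* Since $g(t)>-t$, we have $\dot\Sigma\ge-\Sigma/2$. Thus $\Sigma(\alpha)\ge y_1/2$, and $y_1(\alpha)+y_2(\alpha)\ge\Sigma(\alpha)-2\kappa\ge y_1/3$. The quantity to be bounded is $|\xi'(0)-\xi'(\alpha)|$, so (12) gives the claim. □

## 5 Analysis of the Algorithm

Fix $a\ge1$, $0<\eta\le1/10$, and

$$\beta\in\{2+2\eta,\ 3+2\eta\}.$$

The first value of $\beta$ will give the sharp exponent, and the second will give short inputs. All steps use exact line search, and all statements are for large $N$. Implied constants may also depend on $a$ and $\eta$.

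The first two steps turn the barrier value of the last block into a large eigenvalue $y_1\approx N$. Reducing $y_1$ is then so profitable that the third step pushes $\nu$ and $\omega$ close to zero. The fourth step reacts by throwing $X$ far along the parabola $X_{22}=X_{12}^2$. The later steps creep back along it.

### 5.1 The Starting Point

**Lemma 6** *There are $\kappa\ge0$ with $\kappa^2\lesssim N^{-\eta}$ and a point of $\mathcal F$ such that $\langle x,s\rangle=6a^2$, $u\to2a$, $\omega\to a$, $\Psi\approx N^\beta$, and*

$$g(y_1)\approx N^\beta,\qquad g(y_2)\approx N^{2+\eta},\qquad g(z)\approx N^\eta,\tag{14}$$

$$(1-z/u)\left(u^2-4\omega^2+4t_{2-\eta}^2\right)=t_1^2+o(\sigma),\tag{15}$$

$$\dot Y_{11}\approx N^\beta,\qquad \dot Y_{22}\approx N^{\beta-1-\eta}.\tag{16}$$

*If $\beta=3+2\eta$, then $\kappa=0$. If in addition $a^2$ is rational, the point is rational and has bit size $O(\log(1/\sigma))$.*

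*Proof* Let $n=\lceil\sigma^{-2}\rceil$. Take for $y_1,y_2,z$ the multiples of $1/n$ nearest to $t_\beta,t_{2+\eta},t_\eta$. Lemma 3 gives (14).

For $u$ near $2a$, define $\omega$ by

$$z^2+u(u-z)+2\omega^2+y_1^2+y_2^2=6a^2.$$

Consider the left side of (15), minus $t_1^2$, as a function of $u$. On a fixed neighborhood of $2a$ it has bounded derivative and converges uniformly to $3u^2-12a^2$. It therefore has a zero that tends to $2a$. Take for $u$ the multiple of $1/n$ nearest to this zero. Then (15) holds and $\omega\to a$. Lemma 2 gives $\Psi\approx N^\beta$.

If $\beta=3+2\eta$, take $\kappa=0$. Then $\chi=0$, and (11) gives (16). The nonzero entries of $x$ are $z$, $u$, $1$, $u/2$, $\omega^2+u^2/4$, $y_1$ and $y_2$. For rational $a^2$, these have bit size $O(\log n)$.

If $\beta=2+2\eta$, prescribe

$$\chi=\frac{g(y_2)-N^{1+\eta}}{D}\approx N^{-\eta}.$$

This value is attained for $\Sigma=(y_1+y_2)/(1-2\chi)$ and $\kappa^2=\chi(1-\chi)\Sigma^2\lesssim N^{-\eta}$. By (11), $\dot Y_{22}=N^{1+\eta}/2$ and $\dot Y_{11}\sim g(y_1)/2$, which gives (16). □

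### 5.2 The First Four Steps

In each proof, quantities without an argument refer to the iterate at which the step begins.

**Lemma 7** *After two steps, $y_1\approx N$ and $y_2\to1$. The relations $u\to2a$, $\omega\to a$, $g(z)\approx N^\eta$ and (15) still hold.*

*Proof* By (8), $\dot z,\dot u\approx N^\eta$, while $\nu g(\nu)$ and $G$ are $O(1)$. So a step $\alpha\lesssim N^{-1}$ changes $z,u,\omega^2$ by $\lesssim N^{\eta-1}=o(\sigma)$, and preserves the listed relations. For such $\alpha$, the eigenvalues $z,\nu,\omega$ contribute $\lesssim N^{2\eta}$ to $\Phi'(\alpha)$. These observations apply to both steps.

*First step.* Fix $\zeta$ with $0<|\zeta|\le\eta/2$, and let $\alpha=N^{1-\beta+\zeta}$. By (11), (12) and (16), this step is feasible and

$$y_1(\alpha)\approx N^{1+\zeta},\qquad y_2(\alpha)-y_2\lesssim N^{-\eta/2},\qquad \xi'(\alpha)\lesssim N^{\beta-2}.$$

Hence $y_i'(\alpha)\sim\dot Y_{ii}$, and $g(y_2(\alpha))\approx N^{2+\eta}$ by Lemma 3. It follows that

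$$-g(y_1(\alpha))y_1'(\alpha)\approx N^{1+\beta+\zeta},\qquad g(y_2(\alpha))y_2'(\alpha)\approx N^{1+\beta}.$$

So $\Phi'(\alpha)$ has the sign of $\zeta$. Since $\Phi$ is convex and $|\zeta|$ is arbitrarily small, the exact step has size $\approx N^{1-\beta}$. By (11) and Lemma 3, the new point has $y_1\approx N$ and $g(y_2)\approx N^{2+\eta}$.

*Second step.* Now $D\approx N^{2+\eta}$, so the bound in Lemma 5 is at most $N^{o(1)}$. Fix $t>0$ with $t\ne1$, and let $\alpha=2t/g(y_2)$. Then $y_1(\alpha)\sim y_1$ and $y_2(\alpha)\to t$. The contribution of $y_2$ to $\Phi'(\alpha)$ is $(\psi'(t)+o(1))g(y_2)/2$. All other contributions are $\lesssim N^2$. So $\Phi'(\alpha)$ has the sign of $t-1$. By convexity, the exact step has size $\sim2/g(y_2)$, and the claims follow. □

Let $R\approx N$ be the value of $y_1$ after two steps. If $R/2\le y_1\le2R$ and $1/2\le y_2\le2$, the bound in Lemma 5 is $O(1/R)$. For $\alpha=o(1)$ we then have, uniformly,

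$$y_i(\alpha)=y_i\,(1+O(\alpha)),\qquad \sum_{i=1}^2g(y_i(\alpha))\,y_i'(\alpha)\sim\tfrac12y_1^2.\tag{17}$$

**Lemma 8** *After three steps, $y_1\sim R$, $y_2\to1$, $z\to4a$, $u\to4a$, $g(\nu)\approx N$ and $g(\omega)\approx N^{2-\eta}$.*

*Proof* By (8), $U\approx N^\eta$, $\dot z\sim4U$ and $\dot z-\dot u=(1-z/u)\dot u+O(1)$. Also $G=O(1)$.

Consider the interval of $\alpha>0$ on which $0<\omega(\alpha)\le1/2$. On it, $\alpha=\Theta(1/U)$ and $2\alpha U^2-G\approx N^\eta$. By (8) and (9),

$$\nu(\alpha)^2=(1-z/u)(u^2-4\alpha^2U^2)+O(1/U),\qquad \omega(\alpha)^2=\omega^2-\alpha^2U^2+O(1/U).$$

Eliminating $\alpha^2U^2$ and using (15), we obtain

$$\nu(\alpha)^2=t_1^2+4(1-z/u)\left(\omega(\alpha)^2-t_{2-\eta}^2\right)+o(\sigma).\tag{18}$$

On this interval $W$ increases from a value $\approx N^\eta$ to infinity. Let $[\alpha_-,\alpha_+]$ be the subinterval where $R^2/4\le W\le R^2$. There $g(\omega(\alpha))/\omega(\alpha)\approx N^{2-\eta}$, so $g(\omega(\alpha))\approx N^{2-\eta}$ by Lemma 2. Lemma 3 and (18) now give $\nu(\alpha)^2=t_1^2+o(\sigma)>0$ and $g(\nu(\alpha))\approx N$.

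Since $\omega(\alpha)\to0$ on this subinterval, we have $\alpha U\to a$. Hence $z(\alpha)\to4a$ and $u(\alpha)\to4a$. Together with (17), this shows that these steps are feasible.

On $[\alpha_-,\alpha_+]$ we have $\nu'(\alpha)=O(U/\nu(\alpha))\lesssim N^\eta$. So $z$ and $\nu$ contribute $\lesssim N^{1+\eta}$ to $\Pi$, and (17) gives $\Pi\sim R^2/2$. Therefore $\Phi'(\alpha_-)<0<\Phi'(\alpha_+)$, and the exact step lies in this subinterval. □

**Lemma 9** *After four steps, $y_1\sim R$, $y_2\to1$, $z\to4a$, $u\approx N^{1-\eta}$ and $g(\omega)\approx N^\eta$.*

*Proof* By (8) and Lemmas 2 and 8, $\dot z=O(1)$, $U\approx N$ and $G\approx N^{2-\eta}$. By (9), $\omega(\alpha)^2$ first rises above $G^2/(4U^2)\approx N^{2-2\eta}$ and then falls to zero.

Consider the interval on which it falls from $1$ to $0$. On it, (10) gives $2\alpha U^2-G\sim G$, so $\alpha\sim G/U^2\approx N^{-\eta}$. Consequently

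$$z(\alpha)\to4a,\qquad \nu(\alpha)\sim u(\alpha)\approx N^{1-\eta},\qquad \nu'(\alpha)\sim\dot u\approx N.$$

Together with (17), this shows that these steps are feasible. The eigenvalues $z,\nu$ contribute $\lesssim N^{2-\eta}$ to $\Pi$, so $\Pi\sim R^2/2$.

At the left end of the interval, $W=0$ and hence $\Phi'<0$. By convexity the exact step lies in the interval, and it satisfies $W=\Pi$. Thus $g(\omega(\alpha))/\omega(\alpha)\sim R^2/(2G)\approx N^\eta$, and Lemma 2 finishes the proof. □

### 5.3 The Remaining Steps

**Lemma 10** *From the point of Lemma 6, the inner loop takes at least $N^{1-5\eta}$ steps.*

*Proof* By Lemmas 6–9 and their proofs, $\Psi>\tau$ during the first four steps. Let $\bar u\approx N^{1-\eta}$ be the value of $u$ after them. We show that the next $N^{1-5\eta}$ steps preserve the conditions

$$\frac{y_1}R,\ \ y_2,\ \ \frac u{\bar u},\ \ \frac z{4a}\ \in\left[\tfrac12,2\right],\qquad 0<g(\omega)\le N^{1+2\eta}.\tag{19}$$

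This suffices, because (19) implies $\Psi\ge\psi(R/2)>\tau$. All estimates below are uniform over the points that satisfy (19).

At such a point, $\omega<1$ and $0<G\le N^{1+2\eta}$. By (8), $\dot z=O(1)$ and $\dot u\sim-u/2$, so $|U|\approx N^{1-\eta}$. By (9), every feasible step satisfies

$$\alpha\le G/U^2+1/|U|\lesssim N^{-1+4\eta}.\tag{20}$$

For these steps, $z$ and $\nu$ contribute $O(u^2)$ to $\Pi$. Hence $\Pi\approx N^2$ by (17).

Let $\alpha$ be the exact step and put $\omega_+=\omega(\alpha)$. Then

$$\frac{g(\omega_+)}{\omega_+}(2\alpha U^2-G)=\Pi(\alpha)\approx N^2.\tag{21}$$

If $\omega_+\ge1$, then $-1<g(\omega_+)/\omega_+\le0$. The left side of (21) would then be at most $G\le N^{1+2\eta}$, which is impossible. So $\omega_+<1$ and $g(\omega_+)>0$.

Suppose that $g(\omega_+)>N^{1+2\eta}$. Then $\omega_+<t_{1+2\eta}\le\omega$. By (10) and (21),

$$G^2+4U^2(\omega^2-\omega_+^2)\lesssim N^{2-4\eta},$$

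and both terms on the left are nonnegative. The first term gives $G\lesssim N^{1-2\eta}$, so $\omega\ge t_1$ by Lemma 2. The second then gives

$$0<t_1^2-t_{1+2\eta}^2\le\omega^2-\omega_+^2\lesssim N^{-2\eta}=o(\sigma).$$

This contradicts Lemma 3. So the last condition in (19) is preserved.

After four steps, the four ratios in (19) are $1+o(1)$. Each further step multiplies them by $1+O(\alpha)$. By (20), the sizes of up to $N^{1-5\eta}$ such steps have sum $\lesssim N^{-\eta}$. By induction, the ratios remain $1+o(1)$. □

All these steps have size $o(1)$, so imposing the cap $\alpha\le1$ would not change them.

## 6 Iteration Complexity

In this section $p,q\ge1$, $0<\theta<1$ and $\tau\ge1$ are fixed, and $\mu^0$ is given by (3).

**Theorem 11** *Fix $r\ge6$. Let $K_r(B)$ be the supremum of $K$ under exact line search, over all monotone problems of rank $r$ and all strictly feasible starts with $\Psi_0\le B$. Then*

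$$K_r(B)=B^{1/2+o(1)}\qquad(B\to\infty).$$

*Proof* The upper bound is Theorem 1.

For the lower bound, define $a>1$ by $6a^2+r-6=r/(1-\theta)$. Take $\beta=2+2\eta$ and $N=B^{1/(2+3\eta)}$, and use the problem and point of Lemma 6. Append $r-6$ scalar blocks with equations $s_i=x_i$, started at $x_i=1$.

Then $\mu^0=1/(1-\theta)$, so the first update gives $\mu=1$. The appended blocks have $v_i=1$ and never move. We have $\Psi_0\approx N^{2+2\eta}$, so $\Psi_0\le B$ for large $B$. Lemma 10 gives $K\ge B^{(1-5\eta)/(2+3\eta)}$. Since $\eta$ is arbitrarily small, the theorem follows. □

The starts in Theorem 11 are finely tuned through $\kappa$. The exponent $1/3$ is approached on a fixed problem by starts with very few digits.

**Theorem 12** *Let $\theta$ be rational, and apply exact line search to problem $P_0$. For every $\varepsilon>0$ there is $c_1>0$ such that, for all large $L$, some strictly feasible rational start of bit size at most $L$ has*

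$$K\ge\Psi_0^{1/3-\varepsilon}\qquad\text{and}\qquad K\ge\exp\exp\exp(c_1L).$$

*Conversely, every strictly feasible rational start of bit size at most $L$ has $K\le\exp\exp\exp(O(L))$.*

*Proof* Take $a^2=1/(1-\theta)$ and $\beta=3+2\eta$, with $\eta$ so small that $(1-5\eta)/\beta>1/3-\varepsilon$. The first update again gives $\mu=1$. The point of Lemma 6 has bit size $O(\log\log\log N)$. This is at most $L$ if $N=\exp\exp\exp(2c_1L)$ and $c_1$ is small enough. Lemma 10 gives both lower bounds.

For the converse, note that $\det(v)^2=\det(x)\det(s)/\mu^6$ is a positive rational number of bit size $O(L)$. Also $\|v\|^2=6/(1-\theta)$. Hence $\lambda_{\min}(v)\ge2^{-O(L)}$. Lemma 2 gives $\Psi_0\le\exp\exp\exp(O(L))$, and Theorem 1 applies. □

*Remark 13* Sections 4 and 5 use only three facts about the kernel: $b$ is positive and decreasing with $b(1)=1$, the last sentence of Lemma 2 holds, and Lemma 3 holds with some $\sigma=N^{-o(1)}$ tending to zero. The kernel $\frac{t^2-1}2+e^{1/t-1}-1$ of [2] has these properties with $\sigma=(\log N)^{-2}$. So the lower bounds in terms of $\Psi_0$ hold for it as well, and the lower bound in terms of $L$ becomes doubly exponential.

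It remains to show that Theorem 11 depends both on the step rule and on the cone. Let $v^k$ and $\Psi_k$ be the values after $k$ inner iterations.

**Lemma 14** *Fix $r$, and use either the default step or exact line search. There are constants $C_0>\tau$ and $c_2\in(0,1)$ with the following property. For large $\Psi_0$ there is an index $k_0=O(\log\Psi_0)$ such that*

$$\Psi_{k_0}\le\max\left\{C_0,\ \tfrac r2\|v^{k_0}\|^2\right\},$$

*and such that, for $k<k_0$,*

$$\delta(v^k)\ge\Psi_k\ge C_0,\qquad \Psi_{k+1}\le(1-c_2)\Psi_k.$$

*Proof* Let $t=\lambda_{\min}(v^k)$. Let $k_0$ be the first index at which one of the conditions $\Psi_k\ge C_0$, $t<1$, $\psi(t)\ge\Psi_k/r$ fails.

Let $k<k_0$, and take $C_0$ large. By (5), $\delta\ge g(t)/2=\Omega(\Psi_k\Lambda(\Psi_k))$. In particular $\delta\ge\Psi_k$. By Theorem 1, the step decreases $\Psi$ by $\Omega(\delta/\Lambda(\delta))=\Omega(\Psi_k)$. This also gives $k_0=O(\log\Psi_0)$.

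Suppose that $\Psi_{k_0}\ge C_0$. Some eigenvalue $\lambda$ of $v^{k_0}$ has $\psi(\lambda)\ge\Psi_{k_0}/r$. By the definition of $k_0$, it satisfies $\lambda>1$. Hence $\psi(\lambda)\le\lambda^2/2\le\|v^{k_0}\|^2/2$. □

**Theorem 15** *Fix $r$. The following bounds hold as $\Psi_0\to\infty$, uniformly over monotone problems of rank $r$ and strictly feasible starts.*

(i) *With the default step, $K=O(\log\Psi_0)$.*

(ii) *With exact line search and $\mathcal K=\mathbb R^r_+$, $K\le\Psi_0^{1/3+o(1)}$.*

*Proof* By (3), $\|v^0\|^2=r/(1-\theta)$. For any step,

$$\|v_+\|^2=\langle v+\alpha d_x,v+\alpha d_s\rangle\le\left\|v+\tfrac\alpha2g(v)\right\|^2,$$

and therefore

$$\|v_+\|\le\|v\|+\alpha\delta.\tag{22}$$

(i) For $k<k_0$, Theorem 1 and Lemma 14 give $\tilde\alpha\delta=O(1/\log\Psi_k)=O(1/(k_0-k))$. Summing (22), we get $\|v^{k_0}\|=O(\log\log\Psi_0)$. By Lemma 14 and Theorem 1, only $o(\log\Psi_0)$ steps follow step $k_0$.

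(ii) In the orthant,

$$v_i(\alpha)^2=(v_i+\alpha d_{xi})(v_i+\alpha d_{si}).$$

So each $v_i(\alpha)$ is concave. The function $Q(\alpha)=\frac12\|v(\alpha)\|^2$ is convex by monotonicity.

Let $\alpha$ be the exact step. Put $v_i^+=v_i(\alpha)$ and $\mathcal I=\{i:v_i'(\alpha)>0\}$. The condition $\Phi'(\alpha)=0$ reads $Q'(\alpha)=\sum_ib(v_i^+)v_i'(\alpha)$. Concavity gives $\alpha v_i'(\alpha)\le v_i^+-v_i$. Hence

$$Q(\alpha)-Q(0)\le\alpha Q'(\alpha)\le\sum_{i\in\mathcal I}v_i^+b(v_i^+).$$

For $t\ge1$ we have $(t-1)b(t)\le-\psi_b(t)\le1$ and $b(t)\le1$. So each term with $v_i^+\ge1$ is at most $2$.

Now let $i\in\mathcal I$ and $v_i^+<1$. Then $v_i<v_i^+$. Since $v_i(\cdot)^2$ is quadratic,

$$1>(v_i^+)^2-v_i^2=\tfrac\alpha2\big(v_ig(v_i)+2v_i^+v_i'(\alpha)\big)\ge\tfrac\alpha2v_ig(v_i).$$

Thus $v_i^+b(v_i^+)\le b(v_i)\le1+2/(\alpha v_i)$.

Every iterate has $\Psi\le\Psi_0$. By (4) and Lemma 2, it follows that $1/v_i\le\Psi_0^{o(1)}$ and $\delta\le\Psi_0^{1+o(1)}$. We conclude that

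$$\|v_+\|^2-\|v\|^2\le\Psi_0^{o(1)}(1+1/\alpha).$$

Use this inequality if $\alpha\ge\Psi_0^{-2/3}$, and (22) otherwise. In both cases $\|v_+\|\le\|v\|+\Psi_0^{1/3+o(1)}$. Lemma 14 then gives $\Psi_{k_0}\le\Psi_0^{2/3+o(1)}$. By Theorem 1, at most $\Psi_0^{1/3+o(1)}$ steps remain. □

## 7 Conclusion

For exact line search from uncentered starts with $\mu^0=\langle x^0,s^0\rangle/r$, the exponent $1/2$ in Theorem 29 of [8] cannot be lowered in any rank $r\ge6$. Dropping the centering condition can then cost triply exponentially many iterations on a fixed problem. On the same inputs, the default step needs only a number of iterations logarithmic in that count.

These results concern fixed rank and fixed parameters. They do not decide whether the dependence on $r$ in [8] is optimal for centered starts. We also leave open the exact exponent on orthants and in ranks below six, and whether starts as short as those of Theorem 12 can reach the exponent $1/2$.
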